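# By All Means: A Short Proof of $d_{\mathcal X}$-Privacy for Linear Query Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy protects every change to a record equally, whereas $d_{\mathcal X}$-privacy lets the protection depend on the change. Kamalaruban, Perrier, Asghar and Kaafar showed that the Laplace, exponential, SmallDB and MWEM mechanisms become $d_{\mathcal X}$-private once their queries obey a pairwise sensitivity bound. We give one proof for all four, with the same hypotheses and constants. Each output probability is built from exponentiated scores by taking reciprocals and means, and both operations preserve the privacy inequality. No composition or post-processing theorem is needed. We also prove a precise form of the authors' claim about arbitrary mechanisms, and sharpen their utility theorem for the Laplace mechanism.

## 1 Introduction

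Differential privacy [4] limits how much the replacement of one record can affect the output distribution of a mechanism. The limit is a single number $\epsilon$, whatever the old and new records are. This can be wasteful: a person may want to hide which street they live on without caring to hide the country. The notion of $d_{\mathcal X}$-privacy [2] therefore gives the replacement of $i$ by $j$ its own budget $d_{\mathcal X}(i,j)$.

Kamalaruban et al. [10] proposed a *meta procedure* for obtaining such mechanisms. One first approximates the query by a rescaling of a query $q'$ whose sensitivity to each replacement is within its budget. One then runs a standard mechanism on the result. Their main result is that this procedure gives $d_{\mathcal X}$-privacy. It is stated formally as one theorem for each of four mechanisms [10, Theorems 1, 3, 5 and 7], and informally for other mechanisms.

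Their proofs follow the textbook route [5]: two likelihood-ratio estimates, two sensitivity calculations, and composition over the rounds of MWEM. We replace these steps by a single homogeneity argument. Our contributions are the following.

- We prove all four privacy theorems from one elementary lemma. For each mechanism it remains only to write down its density and see that the exponents add up to one (Theorem 1).
- We give a necessary and sufficient condition for the procedure to work for a mechanism that sees the data only through the query answers (Theorem 2).
- We give a short proof of the Laplace utility bounds of [10], and find the worst-case squared error exactly (Theorem 3).

No proof below uses a result of [10] or any other privacy theorem. The remaining utility statements of [10], which are adapted from [5, 8], are separate from the main result. They fail as printed (Appendix B).

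## 2 Background and $d_{\mathcal X}$-Privacy

### 2.1 Notation

The data universe is $[N]=\{1,\dots,N\}$, with $N\ge2$. A database is a histogram $x\in\mathbb N^N$ of public size $\|x\|_1=n\ge1$. We write $e_i$ for the $i$th unit vector. The symbol $\odot$ denotes coordinatewise multiplication of vectors, or rowwise scaling of a matrix. For a matrix $B$, the $j$th column is $B_{:,j}$ and the entrywise $\ell_p$-norm is $\|B\|_p$. The law $\mathrm{Lap}(\lambda)$ has density $e^{-|w|/\lambda}/(2\lambda)$, and $\mathrm{Lap}(0)$ is the point mass at $0$.

### 2.2 Differential Privacy and $d_{\mathcal X}$-Privacy

For $i\ne j$, call $x,x'$ *$(i,j)$-neighbours* if $x-x'=\pm(e_i-e_j)$. Let $d_{\mathcal X}$ be a pseudometric on $[N]$.

**Definition 1** ([2, 10]). A mechanism $\mathcal M$ is *$d_{\mathcal X}$-private* if, for all $(i,j)$-neighbours $x,x'$ and all events $S$,
$$\mathbb P[\mathcal M(x)\in S]\le e^{d_{\mathcal X}(i,j)}\,\mathbb P[\mathcal M(x')\in S].$$
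When $d_{\mathcal X}(i,j)=\epsilon$ for all $i\neq j$, this is *$\epsilon$-differential privacy*.

### 2.3 Linear Queries and Sensitivity

Fix a norm on $\mathbb R^k$. For an $\mathbb R^k$-valued query $f$, let $\Delta^f(i,j)$ be the largest value of $\|f(x)-f(x')\|$ over $(i,j)$-neighbours, and let $\Delta^f=\max_{i\ne j}\Delta^f(i,j)$. We call $f$ *admissible* for the norm if
$$\Delta^f(i,j)\le d_{\mathcal X}(i,j)\qquad\text{for all } i\ne j.$$
A linear query $f(x)=Qx$ has $\Delta^Q(i,j)=\|Q_{:,i}-Q_{:,j}\|$. For a single linear query $q(x)=\langle q,x\rangle$, this is $|q_i-q_j|$.

### 2.4 The Four Mechanisms

We use the parametrization of [10].

**Laplace [4].** Given an $\mathbb R^k$-valued query $q'$, not necessarily linear, and $c\in[0,\infty)^k$, output $c\odot q'(x)+\mathsf Y$. The coordinates $\mathsf Y_l\sim\mathrm{Lap}(c_l)$ are independent.

**Exponential [13].** Given a score $u'$ and $c>0$, output $r\in\mathcal R$ with probability proportional to $\exp(u'(x,r)/(2c))$. If $\mathcal R$ is infinite, read sums over it as integrals against a fixed base measure. The normalizing constant is assumed positive and finite, so that the mechanism is defined.

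**SmallDB [1].** Let $\mathcal Q'$ be a finite set of linear queries, forming the rows of a matrix $Q'$. Run the exponential mechanism on the histograms $y$ of size $\log|\mathcal Q'|/\alpha^2$, with score $u'(x,y)=-c\|Q'x-Q'y\|_\infty$.

**MWEM [8].** Given $\mathcal Q'$, $c>0$ and $T\geq1$, let $y^0$ be uniform with total mass $n$. For $t=1,\dots,T$:

1. Draw $q_t\in\mathcal Q'$, giving $q$ probability proportional to $\exp\big(|q(x)-q(y^{t-1})|/(4T)\big)$. This is the exponential mechanism with score $c|q(x)-q(y^{t-1})|$ and scale $2cT$.
2. Draw $m_t=c\,q_t(x)+\mathrm{Lap}(2cT)$.
3. Let $y^t$ have total mass $n$, with $y^t_i\propto y^{t-1}_i\exp\big((q_t)_i(m_t-q_t(y^{t-1}))/(2n)\big)$.

Output the average of $y^0,\dots,y^{T-1}$.

## 3 $d_{\mathcal X}$-Private Mechanisms for Linear Queries

We start with a small case that contains the idea.

**Example 1.** An exponential mechanism with two outcomes picks the first with probability $p=\sqrt a/(\sqrt a+\sqrt b)$. Suppose that a change of database moves each of the weights $a,b$ by a factor of at most $e^\epsilon$, in either direction. Treat the weights and their reciprocals as separate variables:
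$$p=H(a,1/a,1/b),\qquad H(s_1,s_2,s_3)=\frac{s_1^{1/2}}{s_2^{-1/2}+s_3^{-1/2}}.$$
The function $H$ is increasing in every variable and homogeneous of degree one. Each variable grows by a factor of at most $e^\epsilon$, and hence so does $p$. ∎

### 3.1 Stable Functions and Means

**Definition 2.** A nonnegative function $F$ of the database is *stable* if $F(x)\le e^{d_{\mathcal X}(i,j)}F(x')$ for all $(i,j)$-neighbours $x,x'$.

Thus a mechanism is $d_{\mathcal X}$-private exactly when the probability of every event is stable.

**Definition 3.** A *mean* is a map $H$ from families $a=(a_s)$ of positive numbers to $[0,\infty)$ such that $H(a)\le H(b)$ whenever $a\le b$ coordinatewise, and $H(\lambda a)=\lambda H(a)$ for all $\lambda>0$.

We do not require $H(1,\dots,1)=1$. We use three kinds of means, each on the families for which it is defined and finite:

- integrals $\int_A a_s\,ds$;
- power sums $\|a\|_\theta=(\sum_s a_s^\theta)^{1/\theta}$, with $\theta>0$;
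- geometric means $C\prod_s a_s^{\theta_s}$, with $C>0$, $\theta_s\ge0$ and $\sum_s\theta_s=1$.

**Lemma 1.** *The following functions are stable:*

- *(a) $E_{f,w}(x):=e^{\|f(x)-w\|}$, for an admissible query $f$ and a fixed vector $w$;*
- *(b) the reciprocal of a positive stable function;*
- *(c) any fixed mean of positive stable functions.*

### 3.2 The Laplace, Exponential, SmallDB and MWEM Mechanisms

The next theorem is the main result of [10].

**Theorem 1** ([10, Theorems 1, 3, 5 and 7]). *The following mechanisms are $d_{\mathcal X}$-private:*

1. *the Laplace mechanism, if $q'$ is admissible for the $\ell_1$-norm;*
2. *the exponential mechanism, if $|u'(x,r)-u'(x',r)|\le c\,d_{\mathcal X}(i,j)$ for all $r$ and all $(i,j)$-neighbours $x,x'$;*
3. *SmallDB, if $|q_i-q_j|\le d_{\mathcal X}(i,j)$ for all $q\in\mathcal Q'$ and all $i,j$;*
4. *MWEM, under the same condition as SmallDB.*

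Lemma 1 and Theorem 1 are proved in Appendix A.1.

### 3.3 General Mechanisms

Let $\mathcal K$ be a randomized algorithm whose only input is a vector in $\mathbb R^k$. Call it *calibrated* for a norm if $x\mapsto\mathcal K(Qx)$ is $\epsilon$-differentially private for every $\epsilon>0$ and every matrix $Q$ with $\Delta^Q\le\epsilon$.

**Theorem 2.** *The mechanism $x\mapsto\mathcal K(q'(x))$ is $d_{\mathcal X}$-private for every $d_{\mathcal X}$ and every admissible $q'$ if and only if $\mathcal K$ is calibrated.*

The proof is in Appendix A.2. To recover the meta procedure, consider an algorithm $\mathcal A(v,s)$ that receives true answers $v$ and a scale $s$. Suppose that $\mathcal A(Qx,\Delta^Q/\epsilon)$ is $\epsilon$-differentially private whenever $\epsilon>0$ and $\Delta^Q>0$.

For $c>0$, the algorithm $\mathcal K(v)=\mathcal A(cv,c)$ is then calibrated. Indeed, if $\Delta^Q>0$ we apply the assumption to $cQ$ with $\epsilon=\Delta^Q$, and otherwise $Qx$ is constant. Hence $\mathcal A(cq'(x),c)$ is $d_{\mathcal X}$-private. For outputs in $\mathbb R^k$ and a vector $c$ of scales, take $\mathcal K(v)=c\odot\mathcal A(v,1)$, as in the Laplace mechanism.

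**Remark 1.** The procedure can fail if $\mathcal A$ also reads the global sensitivity $\Delta$ from the query. Consider staircase noise [6], with density proportional to $\exp(-\epsilon\lfloor|w|/\Delta\rfloor)$. It gives $\epsilon$-differential privacy, since a shift of at most $\Delta$ changes the floor by at most one.

Take $n=1$, $N=3$, $d_{\mathcal X}(i,j)=|i-j|$, $q'=(0,1,2)$ and $c=1$, so that $\Delta=2$ and $\epsilon=\Delta/c=2$. The output interval $(2,3)$ is $e^2$ times as likely on the database $e_2$ as on $e_1$, although $d_{\mathcal X}(1,2)=1$.

### 3.4 Utility of the Laplace Mechanism

**Theorem 3.** *Let $\mathsf Z=c\odot Q'x+\mathsf Y$ be the Laplace mechanism's estimate of $Qx$. Put $B=c\odot Q'-Q$ and $b_p=n\max_j\|B_{:,j}\|_p$ for $1\le p\le\infty$. Then:*

1. *$\max_x\mathbb E\|\mathsf Z-Qx\|_2^2=b_2^2+2\|c\|_2^2$.*
2. *$\max_x\mathbb E\|\mathsf Z-Qx\|_p\le b_p+\mathbb E\|\mathsf Y\|_p$, and $\mathbb E\|\mathsf Y\|_1=\|c\|_1$.*
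3. *For every $x$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\|\mathsf Z-Qx\|_\infty\le b_\infty+\ln(k/\delta)\,\|c\|_\infty.$$

The proof is in Appendix A.3. Since $b_p\le n\|B\|_p$, this implies [10, Theorem 2]. Part 1 improves the bound $2n^2\|B\|_2^2+4\|c\|_2^2$ given there by a factor of at least two.

## 4 Discussion

**What Has Been Simplified.** Every inequality in the proof of Theorem 1 occurs in Lemma 1, and the rest consists of identities. There is no separate estimate for a normalizing constant, and no sensitivity calculation for the SmallDB and MWEM scores.

There is also no composition step. The usual argument for MWEM needs *adaptive* composition, which holds for metric privacy [7] but goes beyond the non-adaptive rule stated in [10, Fact 1]. Here the adaptivity disappears once the transcript is fixed. The proof therefore works for any update rule that depends only on the transcript.

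For the Laplace mechanism alone, our argument comes down to the triangle inequality, as does the classical one. The saving is in obtaining the whole of Theorem 1 at nearly that cost. We also cover zero scales $c_l=0$, which [10] allows although its proof divides by $c_l$.

**Other Neighbour Relations.** Parts 1 and 2 of Theorem 1 use only that neighbours, with their budget, form a symmetric relation. They hold for any such relation, with sensitivity defined accordingly. The triangle inequality for $d_{\mathcal X}$ is never used.

**Statistical Queries.** Theorems 10 and 11 of [10] concern the average of a function $q$ over the records, after a map $u\mapsto u'$ of the universe. They follow from Theorem 1(1) and Theorem 3 on taking the columns $Q_{:,u}=q(u)/n$ and $Q'_{:,u}=q(u')/n$. For an infinite universe, the same proofs apply with finitely supported histograms and suprema in place of maxima.

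## 5 Related Work

The closest work is [10], to which the meta procedure and the statement of Theorem 1 are due. The mechanisms and their original privacy proofs come from [1, 4, 8, 13]. Lemma 1(a) is the estimate of Dwork et al. [4]. The equal split of the budget between a weight and its normalizer is that of McSherry and Talwar [13]. Factoring the density of a transcript is the standard device behind composition theorems, and the union bound in Theorem 3 is also standard [5].

Lemma 1(c) is the multiplicative form of an observation of Crandall and Tartar [3]: an order-preserving map that commutes with adding constants is nonexpansive in the supremum norm. Reading a privacy guarantee from the structure of an expression is in the spirit of the type system of Reed and Pierce [14]. Our contribution is to write all four mechanisms in a form to which this one observation applies.

Chatzikokolakis et al. [2] introduced metric privacy and noted that it passes through queries of bounded sensitivity. This is the last step in our proof of sufficiency in Theorem 2. Koufogiannis, Han and Pappas [11] treat privacy as a Lipschitz condition on log-probabilities. They point out that staircase noise violates it, and Remark 1 applies their observation to the meta procedure. Imola et al. [9] use the column condition of Section 2.3 for privacy under the earth mover's distance. Liu and Qiu [12] use log-convex interpolation followed by normalization to extend metric-private mechanisms to larger domains.

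## 6 Conclusion

The four mechanisms of [10] are $d_{\mathcal X}$-private for a common reason. The sensitivity condition makes their exponentiated scores stable, and their output probabilities arise from those scores by reciprocals and means. The same check applies to any other mechanism whose density has this form.

## Appendix A: Proofs

### A.1 The Four Mechanisms

**Lemma 1 (restated).** *The functions $E_{f,w}$ with $f$ admissible are stable, and so are reciprocals and means of positive stable functions.*

*Proof.* Let $x,x'$ be $(i,j)$-neighbours and put $\epsilon=d_{\mathcal X}(i,j)$.

(a) By the triangle inequality, $\|f(x)-w\|\le\epsilon+\|f(x')-w\|$.

(b) Exchange $x$ and $x'$ in Definition 2.

(c) We have $H\big((F_s(x))_s\big)\le H\big((e^\epsilon F_s(x'))_s\big)=e^\epsilon H\big((F_s(x'))_s\big)$. ∎

**Theorem 1 (restated).** *Under their respective sensitivity conditions, the Laplace, exponential, SmallDB and MWEM mechanisms are $d_{\mathcal X}$-private.*

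*Proof.* Each mechanism outputs a fixed function $\varphi$ of a random variable $\omega$, specified below, with a positive density $p_x(\omega)$. So
$$\mathbb P[\mathcal M(x)\in S]=\int_{\varphi^{-1}(S)}p_x(\omega)\,d\omega$$
is a mean of the functions $p(\omega):x\mapsto p_x(\omega)$. By Lemma 1, it suffices to express each $p(\omega)$ through reciprocals and means of stable functions.

*1. Laplace.* The output is $c\odot\omega$, where $\omega$ is $q'(x)$ plus independent $\mathrm{Lap}(1)$ noise in each coordinate. With the $\ell_1$-norm,
$$p(\omega)=2^{-k}\,(1/E_{q',\omega}).$$

*2. Exponential.* Take $\omega=r$. The hypothesis says that each $W_r=e^{u'(\cdot,r)/c}$ is stable, and
$$p(r)=W_r^{1/2}\,\big(1/\|W\|_{1/2}\big)^{1/2}.$$

*3. SmallDB.* The hypothesis says that $Q'$ is admissible for the $\ell_\infty$-norm. The preceding formula holds with $W_y=1/E_{Q',Q'y}$.

*4. MWEM.* Take the transcript $\omega=(q_t,w_t)_{t\le T}$, where $w_t=m_t/c$. Fixing $\omega$ fixes every $y^t$, and hence the output. Put $\theta=1/(4T)$ and $W_{t,q}=E_{q,\,q(y^{t-1})}$, and write $W_t=(W_{t,q})_{q\in\mathcal Q'}$.

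Given the earlier rounds, $q_t$ has probability $(W_{t,q_t}/\|W_t\|_\theta)^\theta$. Then $w_t=q_t(x)+\mathrm{Lap}(2T)$ has density $\theta E_{q_t,w_t}^{-2\theta}$. Therefore
$$p(\omega)=\theta^T\prod_{t=1}^T W_{t,q_t}^{\theta}\,\big(1/\|W_t\|_\theta\big)^{\theta}\,\big(1/E_{q_t,w_t}\big)^{2\theta}.$$
The exponents add up to $4T\theta=1$, so this is a geometric mean. ∎

### A.2 General Mechanisms

**Theorem 2 (restated).** *$\mathcal K\circ q'$ is $d_{\mathcal X}$-private for every $d_{\mathcal X}$ and every admissible $q'$ if and only if $\mathcal K$ is calibrated.*

*Proof.* For necessity, take $d_{\mathcal X}(i,j)=\epsilon$ for all $i\ne j$.

For sufficiency, let $v\neq v'$ be in $\mathbb R^k$. Let $Q$ have first column $v/n$ and all other columns $v/n+v'-v$. Then $\Delta^Q=\|v-v'\|$, and $Q$ maps the neighbours $ne_1$ and $(n-1)e_1+e_2$ to $v$ and $v'$. Calibration gives
$$\mathbb P[\mathcal K(v)\in S]\le e^{\|v-v'\|}\,\mathbb P[\mathcal K(v')\in S],$$
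which also holds when $v=v'$. Now take $v=q'(x)$ and $v'=q'(x')$, and use admissibility. ∎

### A.3 Utility of the Laplace Mechanism

**Theorem 3 (restated).** *The worst-case expected squared error is $b_2^2+2\|c\|_2^2$. The expected $\ell_p$-error is at most $b_p+\mathbb E\|\mathsf Y\|_p$, with $\mathbb E\|\mathsf Y\|_1=\|c\|_1$. The $\ell_\infty$-error exceeds $b_\infty+\ln(k/\delta)\|c\|_\infty$ with probability at most $\delta$.*

*Proof.* The error is $Bx+\mathsf Y$. Since $Bx$ is a sum of $n$ columns of $B$, we have $\|Bx\|_p\le b_p$, with equality at some $x=ne_j$.

Part 1 follows from $\mathbb E\mathsf Y=0$ and $\mathbb E\mathsf Y_l^2=2c_l^2$. Part 2 follows from the triangle inequality and $\mathbb E|\mathsf Y_l|=c_l$. For part 3, combine the triangle inequality with a union bound over the $k$ events $|\mathsf Y_l|>c_l\ln(k/\delta)$, each of probability at most $\delta/k$. ∎

## Appendix B: The Remaining Utility Statements

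The following examples show that the other utility statements of [10] cannot be proved as printed. They do not affect privacy.

**Exponential Mechanism [10, Theorem 4].** The approximation term $\max|u-u'|$ enters with the wrong sign. Take a single outcome, with $u'=0$, $u=-1$, $c=1/2$ and $t=1$. The statement asserts that $u>0$ with probability at least $1-1/e$.

**SmallDB [10, Proposition 1 and Theorem 6].** The small histogram is not rescaled to mass $n$. Take $c=1$, let $\mathcal Q=\mathcal Q'$ consist of the zero and all-ones queries, and fix $\alpha<1$ and the failure probability. As $n\to\infty$, the error is always $n-O(1)$. Proposition 1 and the second form of Theorem 6 assert an error of at most $\alpha n+O(1)$.

**MWEM [10, Theorem 8].** The bound on the query coefficients assumed in [8] is missing. Take $T=c=1$, $x=(10,0)$, $d_{\mathcal X}(1,2)=10$ and $\mathcal Q=\mathcal Q'=\{(10,0),(0,0),(1,1)\}$. The output is $y^0=(5,5)$, with error $50$. The statement asserts an error of at most $20\sqrt{\log2}+10\log3<36$ with probability at least $1/3$.
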